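# A Square-Root Dichotomy for Exact Simulation of Nondegenerate Experiments in Active Simple Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** PDE bounds for Active Simple Hypothesis Testing (ASHT) compare two Hamiltonians and conclude an inequality between error exponents. We study what such a comparison gives at a finite budget. Let $N(T)$ be the least worst-case number of adaptively chosen samples from which a controller can produce $T$ samples of a given experiment $Q$, with exactly the right law under every hypothesis. We assume finite alphabets, full support, identifiable hypotheses, and a nonsingular covariance for the log-likelihood ratios of $Q$. We prove that $\rho T\le N(T)\le\rho T+C\sqrt T$, where $\rho$ is a ratio of Hamiltonians, and we determine when the square-root term is needed. The excess $N(T)-\rho T$ is $o(\sqrt T)$ if an explicit finite linear system is feasible, and $\Theta(\sqrt T)$ otherwise. The second case occurs with four hypotheses and three actions. It never occurs with two hypotheses or with one action.

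## I. Introduction

In ASHT, one of $m$ known channels is in force, and a controller spends a fixed budget of samples to identify it. Each action may depend on all earlier observations. The optimal error exponent is given by a Hamilton–Jacobi–Isaacs equation [2]. Mandal and Vijayan [1] bound this exponent with the comparison principle. In one of their bounds, the Hamiltonian of the active problem is replaced by the convex Hamiltonian of a static design.

Such a bound concerns one loss function and ignores subexponential factors. The strongest finite-budget comparison is *exact simulation*, in which the controller turns its own observations into $T$ samples of the comparison experiment $Q$. Every test, estimator or list decoder for $Q$ then transfers with all its error probabilities unchanged. We ask how large a budget $N(T)$ this needs.

We work with finite alphabets, full support, identifiable hypotheses and a nondegenerate $Q$, as defined in Section II. Theorem 1 shows that
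$$\rho T\le N(T)\le \rho T+C\sqrt T ,$$
where $\rho$ is the largest ratio of the two Hamiltonians over an explicit set. Theorem 2 shows that
$$N(T)-\rho T=\begin{cases}o(\sqrt T)&\text{if the problem is matched to }Q,\\ \Theta(\sqrt T)&\text{otherwise.}\end{cases}$$
Being matched means that, under each hypothesis, some static allocation supplies enough mean log-likelihood ratio and reproduces its covariance in all critical directions.

The square-root term can therefore be caused by a choice of actions. Each critical variance can always be reproduced on its own, but different directions may need different allocations. Proposition 2 gives an example.

## II. Problem Formulation

There are $m\ge2$ hypotheses and $K$ actions. Under hypothesis $i$, action $a$ returns a fresh sample from $P_a^i$, which has full support on a finite set $\mathcal Y$. We call this family $\mathcal H$. The *target* $Q=(Q^1,\dots,Q^m)$ consists of distributions with full support on a finite set $\Omega$. Policies are causal and may randomize. A policy has *budget* $N$ if it takes at most $N$ samples on every path.

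**Definition 1.** The **simulation budget** $N(T)$ is the least budget of a policy whose output has law $(Q^i)^{\otimes T}$ under hypothesis $i$, for every $i$.

We make two assumptions throughout.

- **Identifiability.** For all $i\ne j$, some action has $P_a^i\ne P_a^j$.
- **Nondegeneracy.** If $\sum_j u_j=0$ and $\sum_j u_j\log Q^j$ is constant on $\Omega$, then $u=0$.

Nondegeneracy holds for generic $Q$ when $|\Omega|\ge m$. For $m=2$ it only says that $Q^1\ne Q^2$.

For $p\in\mathbb R^m$ with $\sum_jp_j=1$, the Hamiltonians are
$$H_a(p)=\log\sum_{y}\prod_jP_a^j(y)^{p_j},\qquad G(p)=\log\sum_{\omega}\prod_jQ^j(\omega)^{p_j}.$$
Let $\Delta$ be the simplex with vertices $e_1,\dots,e_m$. Let $\mathcal K_i$ be the set of such $p$ with $p_j\le0$ for all $j\ne i$. The Hamiltonians are nonpositive on $\Delta$ and nonnegative on $\mathcal K_i$. Define
$$\rho=\sup\Big\{\frac{|G(p)|}{\max_a|H_a(p)|}\ :\ p\in\Big(\Delta\cup\bigcup_i\mathcal K_i\Big)\setminus\{e_1,\dots,e_m\}\Big\}.\tag{1}$$
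The denominator is positive by identifiability.

For $x\in\mathbb R^m_{>0}$, put $\ell^i(x)=(\log(x_i/x_j))_{j\ne i}$. Write $P_a(y)=(P_a^j(y))_j$. Let $\mu_a^i$ and $\Sigma_a^i$ be the mean and covariance of $\ell^i(P_a(Y))$ for $Y\sim P_a^i$. Thus $\mu^i_a=(D(P_a^i\|P_a^j))_{j\ne i}$. Define $\mu_Q^i$ and $\Sigma_Q^i$ in the same way. Nondegeneracy says that $\Sigma_Q^i$ is nonsingular.

With vector inequalities read coordinatewise, the allocations and the critical directions at hypothesis $i$ are
$$W_i=\Big\{w\in\mathbb R^K_{\ge0}:\ \sum_aw_a=\rho,\ \ \sum_aw_a\mu_a^i\ge\mu_Q^i\Big\},$$
$$\Gamma_i=\Big\{\gamma\in\mathbb R^{m-1}_{\ge0}:\ \gamma\cdot\mu_a^i\le1\ \ \forall a,\ \ \gamma\cdot\mu_Q^i=\rho\Big\}.$$
The polytope $\Gamma_i$ may be empty.

**Definition 2.** $\mathcal H$ is **matched** to $Q$ if for every $i$ there is $w\in W_i$ with
$$\gamma^{\top}\Big(\sum_aw_a\Sigma_a^i-\Sigma_Q^i\Big)\gamma'=0\qquad\text{for all }\gamma,\gamma'\in\Gamma_i.\tag{2}$$

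It suffices to impose (2) at the vertices of $\Gamma_i$. Given $\rho$, this is a finite linear system in $w$.

## III. Related Work

Hayashi [3] showed that adaptivity does not improve the error exponents for two hypotheses. Nitinawarat, Atia and Veeravalli [4] showed that it can for three. The optimal exponent was expressed as a limit of batched games in [5] and through a PDE in [2].

The comparison of repeated experiments goes back to Blackwell [6]. For $K=1$ and $m=2$, Mu, Pomatto, Strack and Tamuz [7] identified the rate $\rho$. They also gave a sufficient sample size that scales as the inverse cube of a gap parameter. For $K=1$ and any $m$, Farooq, Fritz, Haapasalo and Tomamichel [8] proved large-sample dominance under strict inequalities between multivariate Rényi divergences and their limits. The index set in (1) is theirs. Their algebraic proof gives no bound on the sample size.

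Wang and Wilde [9] formulated sequential conversion between pairs of channels. Li and Liu [10] rank experiments under a budget on the *expected* number of samples, using Kullback–Leibler divergences. Our subject is the second-order term under a worst-case budget, for any $m$ and $K$.

Several of our tools are borrowed. Lemma 1 is Blackwell's separation argument [6]. The sets $W_i$ and $\Gamma_i$ come from a linear program of Chernoff's type [11]. Lemma 5 is in the spirit of approachability [12], which was applied to ASHT in [2], and it uses the stability estimate for follow-the-leader [13]. Hopf formulae were brought to ASHT in [1], [2].

## IV. Preliminaries

Fix $\delta\in(0,1]$ and put $\lambda=\delta\sqrt T$. Positive constants $c,C,C_0,C_1,C_2$ depend only on $(\mathcal H,Q)$. Other subscripts show further dependence. We take $T$ large in terms of all fixed parameters. Neither this threshold nor any $o(1)$ term depends on the test function $f$ below.

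A scalar added to or compared with a vector acts on every coordinate. We write $|\cdot|$ for the maximum norm, $\|x\|=\sum_jx_j$, and $x^p=\prod_jx_j^{p_j}$.

We view a policy as a finite tree. The *state* of a node is its likelihood vector $x=(\mathbb P_j(\text{node}))_j$, and the states of its children sum to $x$. A sample multiplies the state coordinatewise by $P_a(y)$. A coin toss multiplies it by a scalar. For a function $F$, let $\pi(F)$ be the sum of $F(x)$ over the leaves of $\pi$. Let $Q^T(F)$ be the sum of $F(q)$ over the likelihood vectors $q$ of the sequences in $\Omega^T$.

A *test function* $f$ is a maximum of finitely many linear forms. Both $f$ and its positive part $f_+$ are positively homogeneous and subadditive. We write $f=f_+-f_-$.

**Lemma 1.** Suppose that for every test function $f$, some policy $\pi$ with budget $N$ has $\pi(f)\ge Q^T(f)$. Then $N(T)\le N$.

*Proof.* The output laws $(x_\omega)_{\omega\in\Omega^T}$ attainable with budget $N$ form a polytope, spanned by the deterministic policies. If the target $(q_\omega)$ lies outside it, there are vectors $c_\omega$ with $\sum c_\omega\cdot q_\omega>\sum c_\omega\cdot x_\omega$ throughout the polytope. Put $f(x)=\max_\omega c_\omega\cdot x$. A policy can output a maximizing $\omega$ at each leaf. Hence $\pi(f)<\sum c_\omega\cdot q_\omega\le Q^T(f)$ for every $\pi$. ∎

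Adding a linear form to $f$ does not change $\pi(f)-Q^T(f)$.

**Proposition 1.** $N(T)\ge\rho T$, and $0<\rho<\infty$.

*Proof.* At any node, a sample of action $a$ multiplies the total of $x^p$ by $e^{H_a(p)}$. For $p\in\mathcal K_i$, the function $x^p$ is convex and homogeneous, so merging leaves cannot increase its total. Thus $TG(p)\le N(T)\max_aH_a(p)$. For $p\in\Delta$ it is concave, and $TG(p)\ge N(T)\min_aH_a(p)$. This proves the bound.

Finitely many samples of $\bigotimes_aP_a$ simulate one sample of $Q$ [8, proof of Lemma 12]. So $\rho\le N(1)<\infty$. Also $\rho>0$, because the $Q^j$ are distinct. ∎

For a distribution $\nu$ on $\Omega$, put
$$D_j(\nu)=D(\nu\|Q^j),\qquad s_j(\nu)=\sqrt{TD_j(\nu)},\qquad \ell^i(\nu)=(D_j(\nu)-D_i(\nu))_{j\ne i}.$$
The map $\nu\mapsto\ell^i(\nu)$ is affine. A sequence of length $t$ and type $\nu$ has $\ell^i(q)=t\ell^i(\nu)$. Pinsker's inequality and the Gibbs variational formula give
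$$|\ell^i(\nu)-\mu_Q^i|\le C\sqrt{D_i(\nu)},\qquad G(p)=\max_\nu\Big(-\sum_jp_jD_j(\nu)\Big).\tag{3}$$
The maximum is attained at $\nu_p\propto\prod_j(Q^j)^{p_j}$. The analogous formula holds for $H_a$.

**Fact 1** ([14]). Let $\hat\nu$ be the type of $t$ samples from $Q^i$, let $s^2=tD_i(\hat\nu)$, and let $k=|\Omega|-1$. Then $\mathbb P(s^2\ge u)\le e^{-u}(eu/k)^k$ for $u>k$.

Summing over unit intervals of $s^2$ gives, uniformly in $t$,
$$\mathbb E\big[e^{s^2-\delta s};\,s\ge S\big]\le\varepsilon_\delta(S),\tag{4}$$
where $\varepsilon_\delta(0)<\infty$ and $\varepsilon_\delta(S)\to0$ as $S\to\infty$.

**Fact 2** ([15]). For each matrix $A$ there is $C_A$ such that, whenever $\{w:Aw\le b\}$ is nonempty, every point $w$ is within distance $C_A|(Aw-b)_+|$ of it.

**Lemma 2.** Let $t,r>0$ and $s^2=tD_i(\nu)$. There is $\nu'$ with
$$tD_i(\nu')\le(s^2-rs)_+\le s^2-rs+r^2,\qquad |t\ell^i(\nu')-t\ell^i(\nu)|\le Cr\sqrt t .$$

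*Proof.* Move $\nu$ toward $Q^i$ by the fraction $\min(1,r/s)$. Then use the convexity of $D_i$ and (3). ∎

**Lemma 3.** Let $\sigma,\bar P^1,\dots,\bar P^m$ be distributions on a finite set with $\sigma\le C\bar P^j$. Put $d_j=D(\sigma\|\bar P^j)$. For independent $Y_1,\dots,Y_n\sim\sigma$, let
$$S_j(k)=\sum_{l\le k}\log\frac{\bar P^j(Y_l)}{\sigma(Y_l)}+kd_j .$$
With probability at least $c_\delta$, we have $|S_j(k)|\le\delta\sqrt{nd_j}+C_\delta$ for all $j$ and all $k\le n$.

We call this event the *tube*.

*Proof.* For $r=2,3$, the ratio of $u|\log u|^r$ to $u\log u-u+1$ is bounded on $[0,C]$. So the centered increments of $S_j$ have second and third absolute moments at most $Cd_j$.

If the lemma fails, there is a sequence of examples in which the additive constant $b$ tends to infinity and the probability tends to zero. Divide $S_j$ by $\sqrt{nd_j}+b/\delta$. The total variances are then bounded, and the sums of third absolute moments tend to zero. By the invariance principle, a subsequence converges to a Brownian motion on $[0,1]$, possibly degenerate. This motion stays in $(-\delta,\delta)^m$ with positive probability, a contradiction. ∎

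**Lemma 4.** Let $x,v^1,\dots,v^m\in\mathbb R^m_{>0}$ satisfy $v^i_i=x_i$ and $\ell^i(v^i)\ge\ell^i(x)+\log m$. Then $x=\sum_i\alpha_iv^i$, where
$$\alpha_i=1-\sum_{j\ne i}\alpha_jv^j_i/x_i\in[0,1].$$

*Proof.* Since $v^j_i/x_i\le1/m$ for $j\ne i$, the displayed formula defines a contraction of $[0,1]^m$. Take its fixed point. ∎

Our policies begin with a *pilot*. It samples all actions equally often and keeps only the maximum-likelihood estimate $\hat\imath$. Its error probabilities decay exponentially. So for any fixed $C_0$, a pilot of $O(\lambda)$ samples has $\mathbb P_i(\hat\imath=i)=1-o(1)$, and its state on $\{\hat\imath=i\}$ satisfies $\ell^i(x)\ge C_0\lambda$.

## V. Bounds on the Simulation Budget

Given $f$, we build a policy that makes $\pi(f_-)$ small and $\pi(f_+)$ large. The first goal uses (1) on the simplex, and the second uses (1) on the cones $\mathcal K_i$. The remaining contribution comes from typical samples, and it decides the square-root term.

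### A. Policies using the Hopf formula

For $t\ge0$, define
$$\Psi_t(x)=\max_{p\in\Delta}x^pe^{-tG(p)}.$$
In logarithmic coordinates, this is the Hopf formula for the Hamiltonian $G$ and the initial datum $\max_j\log x_j$. It is nondecreasing in $t$, and $\Psi_t(x)\ge\|x\|/m$.

By (3), $\Psi_t(x)\le\max_jx_je^{tD_j(\nu)}$ for every $\nu$. Hence
$$\ell^i(x)\ge t\ell^i(\nu)\quad\Longrightarrow\quad\Psi_t(x)\le x_ie^{tD_i(\nu)}.\tag{5}$$
At a maximizer $p$, the first-order conditions read
$$x_j\le\Psi_t(x)e^{-tD_j(\nu_p)}\ \text{ for all }j,\quad\text{with equality if }p_j>0.\tag{6}$$

**Lemma 5.** Let $0\le t\le t'\le2T$. From any state $x$, the controller can take at most $\rho(t'-t)+C\lambda$ further samples so that the resulting leaves $x'$ satisfy $\sum\Psi_{t'}(x')\le C_\delta\Psi_t(x)$.

*Proof.* By nondegeneracy, $G$ is strongly convex on $\Delta$, and it vanishes at the vertices. With $d(p)=1-\max_jp_j$, this gives $G(p)\le-c\,d(p)$.

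Start a clock at $\tau=\max(t,4)$, which changes $\Psi_t(x)$ by at most a constant factor. At state $x$ and clock $\tau$, let $p$ be the maximizer in $\Psi_\tau(x)$. By (1), some action has $H_a(p)\le G(p)/\rho$. Sample it, and advance the clock to
$$\tau'=\tau+(1-\delta/\sqrt\tau)/\rho .$$
Stop when the clock reaches $t'$. Each increment is at least $1/(2\rho)$, so the terms $\delta/\sqrt\tau$ sum to at most $C\lambda$. This gives the sample count.

The objective $u\mapsto u\cdot\log x-\tau G(u)$ is $c\tau$-strongly concave, and one step adds a $C$-Lipschitz function to it. So the new maximum exceeds the new value at $p$ by at most $C/\tau$. Summing over the children gives
$$\sum\Psi_{\tau'}(x')\le\Psi_\tau(x)\,e^{H_a(p)-(\tau'-\tau)G(p)+C/\tau}\le\Psi_\tau(x)\exp\frac{C-c\delta\, d(p)\sqrt\tau}{\tau}.$$
The last factor is at most $e^{-1/\tau}$ unless $d(p)\sqrt\tau\le C/\delta$. In that case, choose $i$ with $p_i$ largest. Then $D_i(\nu_p)\le Cd(p)^2$, so (6) gives $\Psi_\tau(x)\le C_\delta\|x\|$. In both cases,
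$$\sum\Psi_{\tau'}(x')\le e^{-1/\tau}\Psi_\tau(x)+(1-e^{-1/\tau})\,C_\delta\|x\|.$$
The clock is deterministic and the total of $\|x\|$ is conserved. So the total potential never exceeds the larger of its initial value and $C_\delta$ times the initial $\|x\|$. ∎

The next policy reaches a prescribed large deviation while keeping the potential bounded.

**Lemma 6.** Fix $i$, $\nu$ and $t'\in[T,2T]$, and let $s=s_i(\nu)$. There is a policy $\pi$ with budget $\rho t'+C\lambda$ such that:

1. $\pi(\Psi_{t'})\le C_\delta$;
2. with $\mathbb P_i$-probability at least $c_\delta e^{-s^2+\delta s}$, it visits a state with $\ell^i(x)\ge T\ell^i(\nu)+\lambda$.

*Proof.* Take $\nu'$ from Lemma 2 with $t=T$ and $r=4\delta$, and put $d=D_i(\nu')$. Let $\mathcal U$ be the convex hull of the vectors $(-D(\sigma\|P_a^j))_j$, over all actions $a$ and all distributions $\sigma$ on $\mathcal Y$. For $p\in\mathcal K_i$, (1) and (3) give
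$$-\sum_jp_jD_j(\nu')\le G(p)\le\rho\max_aH_a(p)=\rho\max_{u\in\mathcal U}p\cdot u .$$
Since $\mathcal U$ is compact, the minimax theorem gives one $u\in\mathcal U$ with $\sum_jp_j(\rho u_j+D_j(\nu'))\ge0$ for all $p\in\mathcal K_i$. Taking $p=e_i$, and then the directions $e_i-e_j$, we get
$$\kappa:=u_i+d/\rho\ge0,\qquad \rho(u_i-u_j)\ge\ell^i_j(\nu').$$
Write $u$ as a finite mixture with weights $w_l$, actions $a_l$ and distributions $\sigma_l$. Put $\sigma(l,y)=w_l\sigma_l(y)$ and $\bar P^j(l,y)=w_lP^j_{a_l}(y)$. Then $D(\sigma\|\bar P^j)=-u_j$. We use the tube of Lemma 3 with $n=\lfloor\rho T\rfloor$.

*The policy.* Run the pilot. If $\hat\imath=i$, begin an exploration with probability $e^{-2\delta s}$. In each step, draw $l$ from $w$ and sample $a_l$. End the exploration if the sequence has $\sigma$-probability zero or leaves the tube. Otherwise, the exploration survives the step with probability $e^{-\kappa}$. It lasts at most $n$ steps. If it took $\zeta$ steps, with $\zeta=0$ when it never began, finish with Lemma 5 from $t=\zeta/\rho$. The budget is $\rho t'+C\lambda$.

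*Survival.* Let $\beta_k$ be the $\mathbb P_i$-probability of surviving $k$ steps, given that the exploration begins. A sequence in the tube contributes its $\sigma$-probability times $e^{S_i(k)-kd/\rho}$. Since $n|u_i|\le Td\le s^2$, Lemma 3 gives
$$\beta_k\le C_\delta e^{\delta s-kd/\rho},\qquad \beta_n\ge c_\delta e^{-\delta s-Td}\ge c_\delta e^{-s^2+3\delta s}.\tag{7}$$
In the tube, every $|S_j(k)|$ is at most $C\lambda$. One further sample changes $\ell^i$ by $O(1)$. So after any step $k$ of the exploration, including the last,
$$\ell^i(x)\ge(C_0-C)\lambda+(k/\rho)\,\ell^i(\nu').\tag{8}$$
Choose $C_0$ large. By (8) and Lemma 2, the survivors of step $n$ have $\ell^i(x)\ge T\ell^i(\nu)+\lambda$. With (7), this proves 2).

*Potential.* By (5) and (8), the total potential handed to Lemma 5 is at most $m+e^{-2\delta s}\,\mathbb E_i e^{\zeta d/\rho}$, where the expectation is conditional on beginning. By (7),
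$$\mathbb E_ie^{\zeta d/\rho}=1+(e^{d/\rho}-1)\sum_{k<n}e^{kd/\rho}\beta_k\le1+C_\delta s^2e^{\delta s}.$$
So the total is at most $C_\delta$, and Lemma 5 proves 1). ∎

### B. Bounds on a test function

Fix a test function $f$. Define $\psi_i$ by $f(x)=x_i\psi_i(\ell^i(x))$, and put
$$\underline\psi_i(\ell)=\inf_{\ell'\ge\ell}\psi_i(\ell')_+,\qquad h(x)=\sum_ix_i\,\underline\psi_i(\ell^i(x)+\lambda).$$
Apply Lemma 4 to $x'$, with the $v^i$ chosen close to attaining these infima. Subadditivity gives
$$f(x')\le h(x)\qquad\text{whenever }x/2\le x'\le x.\tag{9}$$
We measure $f$ by two finite nonnegative numbers:
$$U=\sup_{i,\nu}\ e^{-s_i(\nu)^2+\delta s_i(\nu)}\,\underline\psi_i(T\ell^i(\nu)+\lambda),\qquad B=Q^T(h)-Q^T(f).$$
On the central-limit scale, write
$$z^i(x)=\frac{\ell^i(x)-T\mu_Q^i}{\sqrt T},\qquad \phi_i(z)=\psi_i(T\mu_Q^i+\sqrt T z).$$

**Lemma 7.** Let $T_1=T+C_1\lambda$, with $C_1$ large enough.

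(a) If $z^i(x)\ge-M$, then $f_-(x)\le C_MBx_i$.

(b) For every $\eta>0$ there is $M=M(\eta,\delta)$ with the following property. If $z^i(x)\ge-M$ fails for every $i$, then $f_-(x)\le\eta B\,\Psi_{T_1}(x)$.

(c) For fixed $M$, uniformly over $|z|\le M$ and $z'\ge z+\delta/6$,
$$|\phi_i(z)|\le C_M(U+B),\qquad \phi_i(z')\ge\phi_i(z)-o(1)(U+B).$$

*Proof.* For a target sequence with likelihood vector $q$, put $\theta_q=\frac12\min_jq_j/x_j$. By (9),
$$f(q)\le\theta_qf(x)+f(q-\theta_qx)\le\theta_qf(x)+h(q).$$
Summing over the sequences gives
$$f_-(x)\le\frac{2B}{\Theta(x)},\qquad \Theta(x):=\sum_q\min_j\frac{q_j}{x_j}.\tag{10}$$

(a) If $z^i(q)\le-M\le z^i(x)$, the minimum in (10) is $q_i/x_i$. By the central limit theorem and nondegeneracy, such sequences have $Q^i$-probability at least $c_M$.

(b) Let $p$ be the maximizer in $\Psi_{T_1}(x)$, and let $\nu=\nu_p$. Choose $i$ minimizing $D_i(\nu)$, and put $s=s_i(\nu)\le C\sqrt T$. Then $D_j(\nu)\ge c$ for $j\ne i$. Take $\nu'$ from Lemma 2 with $t=T$ and $r=2\delta$. For every $j$,
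$$TD_j(\nu')+\delta s_j(\nu')\le T_1D_j(\nu)-\delta s+4 .$$
For $j=i$, this follows from Lemma 2. For $j\ne i$, the left side is at most $TD_j(\nu)+C\lambda$, so it follows once $C_1$ is large.

Apply Lemma 3 with $\sigma=\nu'$, $\bar P^j=Q^j$ and $n=T$, and use (6). On a set of sequences $\omega$ of $\nu'^{\otimes T}$-probability at least $c_\delta$,
$$q_j\ge c_\delta\,\nu'^{\otimes T}(\omega)\,e^{\delta s}\,x_j/\Psi_{T_1}(x)\qquad\text{for all }j.$$
Hence $\Theta(x)\ge c_\delta e^{\delta s}/\Psi_{T_1}(x)$. By (10), the claim holds if $s\ge S$, for a suitable $S=S(\eta,\delta)$.

Suppose instead that $s<S$. By nondegeneracy, $D_i(\nu_p)$ is bounded below on the face $\{p_i=0\}$, so $p_i>0$ for large $T$. Then (6) and (3) give $\ell^i(x)\ge T_1\ell^i(\nu)\ge T\mu^i_Q-CS\sqrt T$. Taking $M=CS$ excludes this case.

(c) By nondegeneracy, the linear part of $\nu\mapsto\ell^i(\nu)$ is onto. So there is $\nu$ with $T\ell^i(\nu)=T\mu_Q^i+\sqrt Tz$ and $s_i(\nu)\le C_M$. For $j\ne i$, it has $s_j(\nu)\ge c\sqrt T$. Put $x_j=e^{-TD_j(\nu)}$. Then $z^i(x)=z$, $x_i\ge c_M$, and
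$$x_j\,\underline\psi_j(\ell^j(x)+\lambda)\le Ue^{-\delta s_j(\nu)}\qquad\text{for all }j.$$
So (9) gives $\phi_i(z)\le C_MU$, and (a) gives $\phi_i(z)\ge-C_MB$.

Now apply Lemma 4 to $x$. Choose $v^i$ with $z^i(v^i)=z'$, and choose the other $v^j$ close to attaining the infima in $h(x)$. Up to an arbitrarily small error,
$$\phi_i(z)\le\alpha_i\phi_i(z')+C_Me^{-c\lambda}U,\qquad 1-me^{-\lambda}\le\alpha_i\le1 .$$
Divide by $\alpha_i$ and use the bound on $|\phi_i(z)|$. ∎

We now combine these estimates. Let $t'\in[T_1,2T]$, and apply Lemma 6 to a pair $(i,\nu)$ attaining at least half of $U$. Since $f_+$ is subadditive, the resulting policy satisfies
$$\pi(f_+)\ge a_\delta U,\qquad \pi(\Psi_{T_1})\le\pi(\Psi_{t'})\le A_\delta .$$
Here $a_\delta,A_\delta>0$ do not depend on $f$ or $t'$.

Fix a large $L=L_\delta$. The rays defined by $z^i(x)=L\mathbf 1$ tend to the coordinate axes, so they are linearly independent. After subtracting a linear form from $f$ at the outset, we may therefore assume that
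$$\phi_i(L\mathbf 1)=0\qquad\text{for all }i.\tag{11}$$
By (3), a target sequence with $s_i\le cL$ has $z^i(q)+\delta\le L$. So the $i$-th term of $h(q)$ vanishes. By (4), $Q^T(h)\le m\,\varepsilon_\delta(cL)\,U$. We choose $L$ to make this at most $a_\delta U/2$.

Finally, fix $M=M_\delta$ from Lemma 7(b) with $\eta=1/(2A_\delta)$. Since $Q^T(f)=Q^T(h)-B$, we obtain
$$\pi(f)-Q^T(f)\ \ge\ \frac{a_\delta U+B}{2}\ -\ \sum_i\ \sum_{\text{leaves }x:\ z^i(x)\ge-M}f_-(x).\tag{12}$$

### C. The square-root bound

**Theorem 1.** Let $\mathcal H$ be identifiable and $Q$ nondegenerate, both with finite alphabets and full support. There is $C$ such that
$$\rho T\le N(T)\le\rho T+C\sqrt T\qquad\text{for all }T\ge1 .$$

*Proof.* The lower bound is Proposition 1. For the upper bound, it suffices to treat large $T$. Take $\delta=1$ and $t'=T+\Lambda\sqrt T$, with a constant $\Lambda\ge C_1$. We bound the sum in (12).

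By (11) and Lemma 7(c), the leaves with $z^i(x)\ge L+1$ contribute $o(1)(U+B)$.

Every other leaf in the sum has $z^i_j(x)<L+1$ for some $j$. For $p=e_i+T^{-1/2}(e_j-e_i)$, we have $-G(p)\ge T^{-1/2}D(Q^i\|Q^j)-C/T$. Hence
$$\Psi_{t'}(x)\ge x_i\,e^{c\Lambda-L-C}.$$
By Lemma 7(a), these leaves contribute at most $mC_MA_1e^{L+C-c\Lambda}B$. For large $\Lambda$, this is at most $B/4$.

So the right side of (12) is nonnegative for large $T$, for every $f$. The budget is $\rho T+O(\sqrt T)$, and Lemma 1 applies. ∎

### D. When the square-root term is needed

**Theorem 2.** Under the assumptions of Theorem 1:

1. if $\mathcal H$ is not matched to $Q$, then $N(T)-\rho T=\Theta(\sqrt T)$;
2. if $\mathcal H$ is matched to $Q$, then $N(T)-\rho T=o(\sqrt T)$.

*Proof of 1).* By Theorem 1, it suffices to show that $\mathcal H$ is matched whenever $N(T)-\rho T=o(\sqrt T)$ along a subsequence. Take a simulator that uses exactly $N=N(T)$ samples, of which $N_a$ come from action $a$. Work under hypothesis $i$, and drop the superscript $i$.

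The log-likelihood ratios of the full history and of the output are
$$\ell=\sum_aN_a\mu_a+X,\qquad \ell'=T\mu_Q+X'.$$
Here $X$ and $X'$ are terminal values of centered martingales with bounded increments. Their covariances are $\sum_a(\mathbb EN_a)\Sigma_a$ and $T\Sigma_Q$, and their $L^4$ norms are $O(\sqrt T)$.

The simulation is exact, so $e^{-\ell'_j}=\mathbb E[e^{-\ell_j}\mid\text{output}]$. Thus $\mathbb Ee^{\ell'_j-\ell_j}=1$, which gives
$$\mathbb E\ell\ge\mathbb E\ell',\qquad \mathbb E(\ell'_j-\ell_j)_+\le1 .$$
By the first inequality, $(\mathbb EN_a/T)_a$ converges along a further subsequence to some $w\in W_i$.

For $\gamma\in\Gamma_i$, the definition of $\Gamma_i$ gives
$$\gamma\cdot(X'-X)\le N-\rho T+\gamma\cdot(\ell'-\ell)_+ .$$
The left side has mean zero, so its $L^1$ norm is at most $2(N-\rho T)+C=o(\sqrt T)$. Since $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, its $L^2$ norm is also $o(\sqrt T)$. For $\gamma,\gamma'\in\Gamma_i$, it follows that
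$$\mathbb E[(\gamma\cdot X)(\gamma'\cdot X)]-\mathbb E[(\gamma\cdot X')(\gamma'\cdot X')]=o(T).$$
Dividing by $T$ gives (2). ∎

*Proof of 2).* Fix $\delta\in(0,1]$. We verify the hypothesis of Lemma 1 with budget $\rho T+C\lambda$, where $C$ does not depend on $\delta$.

Take $t'=T_1$ in (12), and put
$$\operatorname{osc}=\max_i\sup_{z\ge-M}\phi_i(z)_- .$$
This is finite by Lemma 7(a). The sum in (12) is at most $m\operatorname{osc}$, so we are done if $2m\operatorname{osc}\le a_\delta U+B$. Otherwise, rescale $f$ so that
$$\operatorname{osc}=1,\qquad U+B\le C_\delta .$$
For such $f$ we use a different policy. Let $Z^i=z^i(q)$ for a sequence of $T$ samples from $Q^i$.

*Step 1: a shift by $\delta$ gains a fixed amount.* We claim that there is $g_\delta>0$ such that, for every fixed $R\ge L+M+2$,
$$\sum_i\mathbb E\big[\phi_i(Z^i+\delta);\,|Z^i|\le R\big]\ \ge\ Q^T(f)+g_\delta-C_\delta\,\varepsilon_\delta(cR)-o(1).\tag{13}$$

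Since $\operatorname{osc}=1$, Lemma 7(c) gives $\phi_i(-(M+1)\mathbf 1)\le-1/3$ for some $i$. Also $\phi_i(L\mathbf 1)=0$. So some interval $[r,r']\subset[-M-1,L]$ of length at most $\delta/3$ has $\phi_i(r'\mathbf 1)-\phi_i(r\mathbf 1)\ge c_\delta$.

By Lemma 7(c), $\phi_i(z+\delta)-\phi_i(z)\ge c_\delta-o(1)$ on the cube $[r-\delta/3,r-\delta/6]^{m-1}$. By the central limit theorem, $Z^i$ lies in this cube with probability at least $c_\delta$. For every index and all $|z|\le R$, the same difference is at least $-o(1)$. So the left side of (13) exceeds $\sum_i\mathbb E[\phi_i(Z^i);|Z^i|\le R]$ by at least $g_\delta-o(1)$.

The windows $\{|z^i(q)|\le R\}$ are disjoint for large $T$. A sequence outside all of them has $s_j\ge cR$ for every $j$. By (9) and (4), such sequences contribute at most $m\,\varepsilon_\delta(cR)\,U$ to $Q^T(f)$. This proves (13).

*Step 2: tracking one block.* Fix $i$ and drop the superscript on $\mu$. Let $w\in W_i$ satisfy (2). Let $\Pi$ be the orthogonal projection onto the span of $\Gamma_i$, with $\Pi=0$ if $\Gamma_i$ is empty.

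For every sufficiently small vector $\xi$, there is $w'\ge0$ with
$$\sum_aw'_a\mu_a\ge\mu_Q+\xi,\qquad \sum_aw'_a\le\rho+C|\Pi\xi|,\qquad |w'-w|\le C|\xi|.\tag{14}$$
To see this, use linear programming duality. The least value of $\sum_aw'_a$ under the first constraint is the maximum of $\gamma\cdot(\mu_Q+\xi)$ over the polytope $\{\gamma\ge0:\gamma\cdot\mu_a\le1\ \forall a\}$. Each vertex either lies in $\Gamma_i$ or has $\gamma\cdot\mu_Q<\rho$. So the first two constraints are feasible, and Fact 2 gives the third.

Fix an integer $J$. A *block* of target length $n=T/J+O(1)$ has three stages. All centering below is under hypothesis $i$.

1. Take $\lfloor\rho n-C_2\lambda\rfloor$ samples from the actions with $w_a>0$. Order them so that after $k$ samples each count is within $O(1)$ of $kw_a/\rho$. Let $V'$ be their centered log-likelihood ratio vector.
2. Use private randomness to generate $n$ *virtual* symbols that, under hypothesis $i$, are independent samples from $Q^i$. Let $V$ be their centered log-likelihood ratio vector. By (2), $\Pi V/\sqrt n$ and $\Pi V'/\sqrt n$ have the same Gaussian limit. So we can couple the symbols with stage 1 so that $\Pi(V-V')/\sqrt n\to0$ in probability.
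3. Take $w'$ from (14) with $\xi=(V-V')/n$, and raise the count of each action to $\lceil nw'_a\rceil$. Let $V''$ be the centered log-likelihood ratio vector of these extra samples.

The block *fails*, and stops at once, if any of the following occurs:

- a centered partial sum in stage 1 has norm greater than $\lambda$;
- $|V|>\lambda$ or $|\Pi(V-V')|>\lambda/J$;
- $|V''|>\lambda/J$.

If stage 3 is reached, then $n|w'-w|\le C\lambda$. So for large $C_2$ it is well defined and takes at most $C\lambda$ samples. By Doob's $L^4$ inequality and Chebyshev's inequality, the block fails with $\mathbb P_i$-probability at most $C_\delta J^{-2}+o(1)$.

By (14), a successful block takes at most $\rho n+C\lambda/J$ samples. Its log-likelihood ratio vector is at least that of its virtual symbols, minus $\lambda/J$.

*Step 3: the policy.* Run the pilot. If $\hat\imath=i$, run $J$ blocks for hypothesis $i$, with target lengths summing to $T$, until the first failure. Under $\mathbb P_i$, we may regard all $J$ blocks as drawn independently in advance. Their virtual symbols then form $T$ samples from $Q^i$, and we let $Z^i$ refer to these.

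Call a branch *good* if no block fails and $|Z^i|\le R$. On a good branch, stop. For large $C_0$, its state satisfies $z^i(x)\ge Z^i+2\delta$.

On a bad branch, let $t_0$ be the total target length of the successful blocks. Let $\hat\nu$ be the type of their virtual symbols, and put $s^2=t_0D_i(\hat\nu)$. Let $k$ be the number of stage 1 samples in the failed block, with $k=0$ if none failed. Put $t=t_0+k/\rho\le T$. So far at most $\rho t+C\lambda$ samples have been used, and
$$\ell^i(x)\ge(C_0-C)\lambda+t_0\,\ell^i(\hat\nu)+(k/\rho)\,\mu_Q .$$
The last two terms sum to $t\ell^i(\nu)$ for a mixture $\nu$ of $\hat\nu$ and $Q^i$. By convexity, $tD_i(\nu)\le s^2$. For large $C_0$, Lemma 2 with $r=\delta$ and (5) now give
$$\Psi_t(x)\le x_i\,e^{s^2-\delta s+1}.$$
Finish the bad branch with Lemma 5, from $t$ to $T_1$. The total budget is $\rho T+C\lambda$.

The failure of a block is independent of the earlier virtual symbols. By (4) and Lemma 5, the bad leaves therefore satisfy
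$$\sum_{\rm bad}\Psi_{T_1}(x)\le C_\delta\,\varepsilon_\delta(0)\big(1+J(C_\delta J^{-2}+o(1))\big)\le C_\delta .$$
This bound does not depend on $J$ or $R$. Also,
$$\sum_{\rm bad}\|x\|=\sum_j\mathbb P_j(\text{bad})\le C_\delta J^{-1}+CR^{-2}+o(1).$$

*Step 4: the value of the policy.* By Lemma 7(a) and (b), for every $\eta>0$,
$$\sum_{\rm bad}f_-(x)\le C_\delta\,\eta+C_{\delta,\eta}(J^{-1}+R^{-2})+o(1).$$
By Lemma 7(c),
$$\sum_{\rm good}f(x)\ge\sum_i\mathbb E\big[\phi_i(Z^i+\delta);\,|Z^i|\le R\big]-C_{\delta,R}J^{-1}-o(1).$$
Combine these with (13). Choose $\eta$ small, then $R$ large, then $J$ large. For all large $T$, this gives $\pi(f)-Q^T(f)\ge g_\delta/2$.

By Lemma 1, $\limsup_T(N(T)-\rho T)/\sqrt T\le C\delta$. Let $\delta\to0$. ∎

### E. Both cases occur

**Corollary 1.** Under the assumptions of Theorem 1, suppose that for each $i$, at least one of $W_i$ and $\Gamma_i$ has at most one point. Then $N(T)=\rho T+o(\sqrt T)$. In particular, this holds if $K=1$ or $m=2$.

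*Proof.* Fix $i$ and drop the superscript. For $\gamma,\beta\ge0$ and small real $t$, put
$$p=e_i+t\sum_{j\ne i}(\gamma_j+|t|\beta_j)(e_i-e_j).$$
This point lies in $\mathcal K_i$ for $t>0$ and in $\Delta$ for $t<0$. We have
$$\frac{|H_a(p)|}{|t|}=\gamma\cdot\mu_a+|t|\,\beta\cdot\mu_a+\frac t2\gamma^\top\Sigma_a\gamma+O(t^2),$$
and likewise for $G$. At leading order, (1) gives $\gamma\cdot\mu_Q\le\rho\max_a\gamma\cdot\mu_a$. So $W_i$ is nonempty, by the minimax theorem.

For $\gamma\in\Gamma_i$, the next order gives, for both signs and all $\beta\ge0$,
$$\beta\cdot\mu_Q\pm\tfrac12\gamma^\top\Sigma_Q\gamma\le\rho\max_a\big(\beta\cdot\mu_a\pm\tfrac12\gamma^\top\Sigma_a\gamma\big).$$
By the minimax theorem, $\gamma^\top(\sum_aw_a\Sigma_a-\Sigma_Q)\gamma$ is nonnegative at some $w\in W_i$ and nonpositive at another. So it vanishes somewhere on $W_i$. This settles the case where $\Gamma_i$ has at most one point.

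If $W_i=\{w\}$, this quadratic form vanishes on all of the convex set $\Gamma_i$. Evaluating it at $\gamma$, $\gamma'$ and their midpoint gives (2). ∎

**Proposition 2.** There is an instance with $m=4$ and $K=3$ for which $N(T)=T+\Theta(\sqrt T)$.

*Proof.* Let $\mathcal Y=\Omega=\{-1,1\}^3$. Put $Q^4(y)=\frac18$ and $Q^j(y)=\frac18(1+y_j/2)$ for $j\le3$. Define
$$P_a^j(y)=Q^j(y)\big(1+\tfrac12\chi_a(y)\big),\qquad (\chi_1,\chi_2,\chi_3)=(y_1y_2,\,-y_1y_3,\,-y_2y_3).$$
These are distributions, because each $Q^j$ biases at most one coordinate. Identifiability and nondegeneracy are immediate.

Under $\nu_p$, the coordinates are independent with means $u_j=(3^{p_j}-1)/(3^{p_j}+1)$. Therefore
$$H_a(p)=G(p)+\log\big(1+\tfrac12\chi_a(u)\big).$$
The three numbers $\chi_a(u)$ have product $(u_1u_2u_3)^2\ge0$, so they are not all negative. Hence $\max_aH_a\ge G$ everywhere. On $\Delta$ we have $u\ge0$, so $H_2\le G$. On the edge $[e_1,e_4]$, every $H_a$ equals $G$. Thus $\rho=1$.

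Under hypothesis 4, the $j$-th log-likelihood ratio is $d-\frac12y_j\log3$, where $d=\frac12\log\frac43$. This holds for every action and for $Q$. All the mean vectors equal $d\mathbf 1$, so $\Gamma_4$ spans $\mathbb R^3$. The matrix $\Sigma_Q^4$ is diagonal. The off-diagonal entries of $\sum_aw_a\Sigma_a^4$ are nonzero multiples of $w_1$, $w_2$ and $w_3$. So (2) forces $w=0$, which is not in $W_4$. Theorem 2 applies. ∎

**Remark 1.** Theorem 1 also compares two active problems, with a larger remainder. Suppose that the second problem has finitely many actions, each of them nondegenerate, and let $\bar\rho$ be the largest of their rates (1). Keep a buffer of simulated samples for each action, and refill it in batches of size $n=\lceil T^{2/3}\rceil$. Any adaptive policy with budget $T$ needs at most $T/n+O(1)$ refills, and each costs at most $\bar\rho n+C\sqrt n$ samples. So that policy can be run exactly on $\mathcal H$ with budget $\bar\rho T+O(T^{2/3})$.

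## VI. Conclusion

For identifiable finite problems with full support and a nondegenerate target, a comparison of Hamiltonians on the simplex and the cones $\mathcal K_i$ gives exact simulation with $O(\sqrt T)$ extra samples. This order is necessary precisely when the covariance condition (2) fails.

We have not determined the coefficient of $\sqrt T$ in the unmatched case, or the true order of the remainder in the matched case. Degenerate targets are not covered, and for fully adaptive targets we have only the bound of Remark 1. Our results compare problems with one another and do not give a formula for the optimal error exponent itself.
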